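# The competitive ratio of online speed scaling in bandwidth-sharing networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bandwidth-sharing networks in which a link running at speed $z$ draws power $\kappa z^\gamma$. Flows arrive arbitrarily, reveal their sizes on arrival, and must be served so as to minimize delay plus energy. For unlimited speeds and $\gamma\ge2$, we prove that the best competitive ratio achievable on all networks is $(\Theta(\sqrt\gamma))^\gamma$. For networks of $L$ links with finite capacities, we locate a threshold at capacity augmentation $\Theta(\sqrt{\log L})$. Above it, the ratio is $e^{O(\sqrt{\log L})}$ for fixed $\gamma$. Below it, some networks force a ratio of $e^{\sqrt L}$ when $L$ is large. The upper bounds come from one family of deterministic policies, and the lower bounds hold for randomized policies. Both apply to the flow-level cost and to the fluid cost. When sizes are unknown and speeds are unlimited, we show that proportional fairness has a larger ratio that is still independent of the network, and is below $7.83$ for $\gamma=2$.

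## I. INTRODUCTION

In a bandwidth-sharing network, a flow occupies all the links of its route at once. If links can vary their speed, then serving one flow raises the marginal energy cost of every flow that meets it. Brun, Ben Cheikh and Prabhu [7] posed the problem of balancing delay against energy in such a network. They solved its fluid version on a single link, and studied a two-link network numerically. We ask what a policy can guarantee on an arbitrary topology when the future traffic is unknown.

On one link the answer is well understood. For equal weights, and for the fluid cost, there are policies whose cost is within a small absolute constant of the offline optimum, whatever the power function [2], [4].

Earlier results on speed-scaled networks concern other models. Gupta, Krishnaswamy and Pruhs [11] obtain the ratio $\gamma^\gamma$ for routing permanent demands, with no delay cost. Vaze and Nair [18] consider jobs that visit servers one after another, and their worst-case ratios for general networks depend on the network. Khanna [15] removes the dependence on the network for Poisson arrivals in that model, and asks about arbitrary arrivals.

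With fixed capacities and no energy cost, our problem is the polytope scheduling problem of Im, Kulkarni and Munagala [12]. For $n$ jobs, they show that proportional fairness has a logarithmic ratio when capacities are augmented by a factor $O(\log n)$. They also show that deterministic policies which do not know the sizes need augmentation $\Omega(\sqrt{\log n})$. Constant augmentation is known to suffice under monotonicity or substitutability assumptions [8], [12], [13], [19]. We make no such assumption.

#### A. Contributions and organization of the paper

Section II describes the model and states the two main theorems. The first determines the optimal ratio with unlimited speeds, up to the constant in the base of the power. The second determines, up to a constant factor, the augmentation at which the ratio of a capacitated network drops from superpolynomial to subpolynomial in $L$.

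Section III proves the upper bounds. Flows bid for bandwidth, and each flow has a reserve bid computed from past prices. The analysis rests on the fact that a logarithmic average of future prices differs from the same average of past prices by a truncated Hilbert transform. Section IV proves both lower bounds with one construction. Section V treats proportional fairness and the Markovian model of [7].

Several ingredients are borrowed. Marginal power serves as a price in [11], [14], and bids that grow with age resemble the rule of [17]. Reserve prices and purchases spread over geometric price levels come from one-way trading [9]. Passing from fluid to flow-level cost by running faster is standard [6], and so is making power proportional to the holding cost rate [1], [6]. The Hardy–Littlewood maximal inequality was used for one processor with deadlines in [5].

## II. MODEL DESCRIPTION

#### A. Flow-level and fluid costs

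There are $L$ links, with capacities $C_l\in(0,\infty]$. We fix $\gamma>1$ and $\kappa\ge0$. If $\kappa=0$, all capacities are assumed finite.

An instance is a finite set of flows. Flow $j$ has a release time $r_j\ge0$, a size $p_j>0$, a weight $w_j>0$ and a nonzero vector $a_j=(a_{lj})_l\in\mathbb R_+^L$. In [7], $a_j$ is the indicator vector of a route, that is, of a set of links. We write $c_j=w_j/p_j$.

A schedule $u$ consists of measurable rates $u_j(t)\ge0$ that vanish before $r_j$ and satisfy $\int u_j=p_j$. Link $l$ runs at speed $z_l(t)=\sum_j a_{lj}u_j(t)$. The schedule is *feasible* if $z_l\le C_l$ for all $l$. If $D_j$ is the time from the release of $j$ to its completion, we set
$$E(u)=\kappa\int\sum_l z_l(t)^\gamma dt,\qquad F(u)=\sum_j w_jD_j,\qquad H(u)=\sum_j c_j\int (t-r_j)u_j(t)\,dt .$$
The *flow-level cost* is $J=F+E$. The *fluid cost* is $J^{\rm fl}=H+E$, in which each unit of unserved volume of flow $j$ costs $c_j$ per unit of time. Clearly $J^{\rm fl}\le J$.

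An online policy knows the links, and learns $(p_j,w_j,a_j)$ at time $r_j$. It has *augmentation* $s$ if it always keeps $z_l\le sC_l$. For a randomized policy, the instance is fixed before the random choices are made.

#### B. Main results

In the two theorems below, $A$ is a sufficiently large absolute constant, and $A_\gamma$ depends only on $\gamma$.

**Theorem II.1.** *Let $\gamma\ge2$ and $\kappa>0$, and let all capacities be infinite.*

1. *On every network there is a deterministic online policy whose schedule $u$ satisfies $J(u)\le(A\sqrt\gamma)^\gamma J^{\rm fl}(u^*)$, for every instance and every schedule $u^*$.*
2. *There is a network on which every randomized online policy satisfies $\mathbb E J^{\rm fl}(u)\ge(\sqrt\gamma/A)^\gamma J(u^*)$ for some nonempty instance and some schedule $u^*$.*

**Theorem II.2.** *Let $\gamma>1$, $\kappa\ge0$ and $L\ge3$.*

1. *On every network with $L$ links there is a deterministic online policy with augmentation $A\sqrt{\log L}$ such that $J(u)\le A_\gamma e^{2\sqrt{\log L}}J^{\rm fl}(u^*)$, for every instance and every feasible $u^*$. With augmentation $A\log L$, the ratio $A_\gamma$ is achievable.*
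2. *For all sufficiently large $L$ there is a network with $L$ links of equal capacity on which every randomized online policy with augmentation $\sqrt{\log L}/A$ satisfies $\mathbb E J^{\rm fl}(u)\ge e^{\sqrt L}J(u^*)$, for some nonempty instance and some feasible $u^*$.*

Since $J^{\rm fl}\le J$, all four statements remain true if either cost is used on both sides. The instances in the lower bounds have equal weights and $0/1$ vectors $a_j$. We have not optimized $A$.

#### C. Maximal operators

We write $X\lesssim Y$ when $X$ is at most an absolute constant times $Y$, and $\alpha'=\alpha/(\alpha-1)$. For a bounded measurable function $h$ with bounded support, let
$$\mathcal Mh(t)=\sup_{I\ni t}\frac1{|I|}\int_I|h|,\qquad \mathcal H_\sigma h(t)=\int_{|x|>\sigma}h(t+x)\frac{dx}x,\qquad \mathcal Nh=2\sup_{\sigma>0}|\mathcal H_\sigma h|+32\,\mathcal Mh,$$
where $I$ ranges over intervals.

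The sublinear operators $\mathcal M$ and $\sup_\sigma|\mathcal H_\sigma|$ are of weak type $(1,1)$ and are bounded on $L^p(\mathbb R)$ for $1<p<\infty$ [16, Chapters I and II]. Let $N_\alpha$ be the norm of $\mathcal N$ on $L^{\alpha'}$. Marcinkiewicz interpolation between the exponents $1$ and $3$ gives
$$N_\alpha\lesssim\alpha\qquad(\alpha\ge2).\tag{1}$$

**Lemma II.1.** *If $0<\sigma\le D$ and $|t-r|\le\sigma/2$, then*
$$\int_\sigma^D h(r+x)\frac{dx}x\le\int_\sigma^D h(r-x)\frac{dx}x+\mathcal Nh(t).$$

*Proof:* The difference of the two integrals is $\mathcal H_\sigma h(r)-\mathcal H_Dh(r)$. Let $k(y)=y^{-1}\mathbf 1_{|y|>\sigma}$ and $d=t-r$. Treating $|y|\le2\sigma$ and $|y|>2\sigma$ separately gives
$$|k(y+d)-k(y)|\le\min\{2/\sigma,\ 8\sigma/y^2\}.$$
The right side is even, is nonincreasing in $|y|$, and has integral $16$. Hence $|\mathcal H_\sigma h(r)-\mathcal H_\sigma h(t)|\le16\mathcal Mh(t)$. The same bound holds with $D$ in place of $\sigma$, and the lemma follows. ■

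## III. A BIDDING POLICY

**Theorem III.1.** *For every $b\ge1$ there is a deterministic online policy with augmentation $\lesssim b+b^{-1}\log(2L)$ whose schedule $\hat u$ satisfies, for every feasible $u^*$,*
$$J(\hat u)\le(2^\gamma+2e^b)\Big[10\gamma\,H(u^*)+2\big(2b+10N_\gamma/b\big)^\gamma E(u^*)\Big].$$

Taking $b=\sqrt\gamma$ and using (1) gives the first part of Theorem II.1. Taking $b=\sqrt{\log L}$ or $b=1$ gives the first part of Theorem II.2.

We first define the policy, then bound what a single flow pays, and finally sum over the flows.

#### A. Definition of the policy

Let $s=A_0(b+b^{-1}\log(2L))$, where the absolute constant $A_0$ is fixed at the end of the proof. The policy simulates a *virtual* schedule $u$, with speeds $z$. It serves flow $j$ at rate $\hat u_j=2u_j$ until that flow is really complete.

*1) Bids:* Let $\varphi_j(t)$ be the fraction of flow $j$ served by $u$ up to time $t$. The flow is *active* if $t\ge r_j$ and $\varphi_j(t)<1$. An active flow bids
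$$v_j(t)=\max\big\{\tau_j,\ c_j(t-r_j)e^{-b\varphi_j(t)}\big\},\tag{2}$$
where the reserve $\tau_j$ is defined below. The virtual rates of the active flows solve
$$\text{maximize }\ \sum_j v_j(t)u_j-\frac\kappa\gamma\sum_l z_l^\gamma\quad\text{subject to }\ u\ge0,\quad z_l/C_l\le s\ \text{ for all } l.\tag{3}$$

*2) Prices:* Let $\nu(t)\ge0$ be the vector of least Euclidean norm among the Lagrange multipliers of the capacity constraints in (3). Define
$$\pi_l=\kappa z_l^{\gamma-1},\qquad\Lambda=\sum_l\nu_l,\qquad\bar a_{lj}=a_{lj}/C_l,\qquad q_j=a_j\cdot\pi+\bar a_j\cdot\nu .$$
The prices are defined for all real $t$, and are zero when no flow is active. The optimality conditions of (3) say that, for active flows and almost every $t$,
$$q_j\ge v_j,\ \text{ with equality if }u_j>0,\qquad\text{and}\qquad\sum_ju_jq_j=\kappa\sum_lz_l^\gamma+s\Lambda.\tag{4}$$

We also need prices from which the peaks of $\Lambda$ have been removed. For $\lambda\ge0$, put
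$$\nu^\lambda=\nu\min\{1,\lambda/\Lambda\},\qquad q_j^\lambda=a_j\cdot\pi+\bar a_j\cdot\nu^\lambda,$$
with $\nu^\lambda=0$ where $\Lambda=0$. Then $q_j^\lambda$ is nondecreasing in $\lambda$, is at most $q_j$, and equals $q_j$ wherever $\Lambda\le\lambda$. If all capacities are infinite, then $\Lambda=0$ and truncation plays no role.

*3) Reserves:* At time $r_j$, the policy examines the past prices of the route of $j$. For $k\in\mathbb Z$, let $I_k=(2^{k-1},2^k]$, and let $\lambda_k$ be the least $\lambda\ge0$ such that
$$|\{x\in I_k:\Lambda(r_j-x)>\lambda\}|\le|I_k|/L .$$
Set $f_j(x)=q_j^{\lambda_k}(r_j-x)$ for $x\in I_k$. For $h\ge0$ and $\sigma>0$, define
$$T_\sigma(h)=\sup_{D\ge\sigma}\Big(\int_\sigma^Dh(x)\frac{dx}x-\frac{c_je^{-b}}4D\Big)^+,$$
which is nonincreasing in $\sigma$. The reserve is
$$\tau_j=G_j/b^2,\qquad G_j=\inf_{\sigma>0}\big[c_j\sigma+T_\sigma(f_j)\big].\tag{5}$$

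Informally, $G_j/b$ estimates the unit price that the flow would pay if the future mirrored the past. The flow is willing to buy at once whenever the price falls $b$ times below this estimate.

*4) Existence:* Between releases and virtual completions, (2) and (3) form a differential inclusion for $\varphi$. Its right side is upper semicontinuous, has nonempty compact convex values, and is bounded on bounded time intervals. A solution therefore exists up to the next such event [3, Chapter 2]. We fix one solution for each initial condition.

Every flow is eventually completed. Indeed, while $j$ is active and has age at least $1$, we have $q_j\ge c_je^{-b}$. So either some link is saturated or $a_j\cdot\pi\ge c_je^{-b}$. In both cases the total service rate is bounded below by a positive constant, and the total volume is finite. With (4), it follows that all prices are bounded and have bounded support.

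#### B. The bill of one flow

The *bill* of flow $j$ is $B_j=\int u_jq_j\,dt$. Let $S_\lambda=\{t:\Lambda(t)>\lambda\}$, and for $0<\theta\le1/2$ let
$$\Lambda_\theta(t)=\inf\{\lambda\ge0:\mathcal M\mathbf 1_{S_\lambda}(t)\le\theta\}.$$
The infimum is attained, by monotone convergence. Thus $\Lambda$ exceeds $\Lambda_\theta(t)$ on at most a fraction $\theta$ of any interval containing $t$. We write $|\bar a_j|=\sum_l\bar a_{lj}$.

**Proposition III.1.** *For every $j$ and almost every $t>r_j$, with $\lambda'=\Lambda_{1/2}(t)$ and $\lambda''=\Lambda_{1/(4L)}(t)$,*
$$\frac{B_j}{p_j}\le5c_j(t-r_j)+2b\,q_j(t)+\frac{8\,\mathcal Mq_j^{\lambda''}(t)+2\,\mathcal Nq_j^{\lambda'}(t)}b+\frac{16\,\lambda'|\bar a_j|}L.\tag{6}$$

We shall apply this at the times $t$ when an offline schedule serves $j$. The maximal operators have large norms, and the point of (6) is that they are divided by $b$. The proof uses the following estimate.

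**Lemma III.1.** *Suppose that $h\ge0$, that $0\le m\le c_j\sigma$, and that $\int_\sigma^xh\le mx$ for all $x\ge\sigma$. Then $T_\sigma(h)\le3bm$.*

*Proof:* Let $y=D/\sigma$. Integration by parts gives $\int_\sigma^Dh(x)\,dx/x\le m(1+\log y)$, and we have $c_jD\ge my$. The maximum of $1+\log y-e^{-b}y/4$ is $b+\log4$, which is at most $3b$. ■

*Proof of Proposition III.1:* We drop the index $j$. Let $d=t-r$, and let $D$ be the age of the flow at its virtual completion. Put $\delta=ce^{-b}$ and $g(x)=ce^{-b\varphi(r+x)}$. By (2), (4) and integration by parts,
$$\frac Bp\le\tau+Y,\qquad Y:=\int_0^Dx\,g(x)\,d\varphi(r+x)=\frac1b\Big(\int_0^Dg(x)\,dx-\delta D\Big).\tag{7}$$

*Step 1: the reserve.* Let $x\ge d$ and $x\in I_k$. The interval $[r-2^k,t]$ has length at most $4|I_k|$. So $\Lambda>\lambda''$ on a part of it of measure at most $|I_k|/L$, which implies $\lambda_k\le\lambda''$. Hence $f(x)\le q^{\lambda''}(r-x)$ for all $x\ge d$.

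Take $m=2\mathcal Mq^{\lambda''}(t)$ and $\sigma=d+m/c$. For $x\ge\sigma$ we have $\int_\sigma^xf\le(x+d)m/2\le mx$. Lemma III.1 gives $G\le cd+4bm$, and therefore
$$\tau\le cd+8\,\mathcal Mq^{\lambda''}(t)/b.\tag{8}$$

If $d\ge D$, then $Y\le cD\le cd$, and (6) follows. From now on we assume $d<D$. The flow is then active at time $t$, so that $q(t)\ge\tau$ by (4). In other words,
$$G\le b^2q(t).\tag{9}$$

*Step 2: future prices.* Fix $\sigma_0>0$, and now put
$$m'=2\lambda'|\bar a|/L,\qquad\sigma=\sigma_0+2d+m'/c.$$
Suppose first that $D>\sigma$. The set $U=\{x\in(\sigma,D):\Lambda(r+x)>\lambda'\}$ satisfies $|U\cap[0,x]|\le x/2$ for all $x$, because $[r,r+x]$ contains $t$ when $x>\sigma$. Since $g$ is nonincreasing, integration over its level sets gives $\int_Ug\le\frac12\int_0^Dg$.

On $(0,\sigma)$ we have $g\le c$. On $(\sigma,D)\setminus U$, (4) gives $xg(x)\le q(r+x)=q^{\lambda'}(r+x)$. Consequently,
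$$\frac{bY}2\le c\sigma+\int_\sigma^Dq^{\lambda'}(r+x)\frac{dx}x-\frac{\delta D}2.\tag{10}$$

*Step 3: past prices.* By Lemma II.1, we may replace $r+x$ by $r-x$ in (10) at the cost of adding $\mathcal Nq^{\lambda'}(t)$.

Let $W=\bigcup_k\{x\in I_k:\Lambda(r-x)>\lambda_k\}$. Outside $W$ we have $f(x)=q(r-x)$, and everywhere we have $f(x)\ge a\cdot\pi(r-x)$. Thus
$$q^{\lambda'}(r-x)\le f(x)+\lambda'|\bar a|\,\mathbf 1_W(x).$$
Since $|W\cap(0,x]|\le2x/L$, Lemma III.1 gives $T_\sigma(\lambda'|\bar a|\mathbf 1_W)\le3bm'$. Splitting the term $\delta D/2$ of (10) into two equal parts, we obtain
$$\frac{bY}2\le c\sigma+T_\sigma(f)+3bm'+\mathcal Nq^{\lambda'}(t).$$
This also holds if $D\le\sigma$, because then $bY\le c\sigma$.

We now use $T_\sigma\le T_{\sigma_0}$ and take the infimum over $\sigma_0$. The result is
$$\frac{bY}2\le G+2cd+4bm'+\mathcal Nq^{\lambda'}(t).$$
Together with (7), (8) and (9), this proves (6). ■

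#### C. The total cost

The capacity prices are naturally measured in $L^1$, where $\mathcal N$ is unbounded. The next lemma shows that truncation reduces the loss to a logarithm of the number of links.

**Lemma III.2.** *For $0<\theta\le1/2$,*
$$\int\Lambda_\theta\lesssim\frac1\theta\int\Lambda,\qquad\int\sum_l\big(\mathcal N\nu_l^{\Lambda_\theta(t)}\big)(t)\,dt\lesssim\log\frac{2L}\theta\int\Lambda .$$

*Proof:* Let $\hat S_\mu=\{\Lambda_\theta>\mu\}=\{\mathcal M\mathbf 1_{S_\mu}>\theta\}$. The weak type inequality gives $|\hat S_\mu|\lesssim|S_\mu|/\theta$. Integrating over $\mu$ proves the first claim.

Let $e_l^\mu=(\nu_l/\Lambda)\mathbf 1_{S_\mu}$. Then $\nu_l^\lambda=\int_0^\lambda e_l^\mu\,d\mu$, so $\mathcal N\nu_l^\lambda\le\int_0^\lambda\mathcal Ne_l^\mu\,d\mu$. The second integral in the statement is therefore at most
$$\int_0^\infty\sum_l\int_{\hat S_\mu}\mathcal Ne_l^\mu(t)\,dt\,d\mu .$$
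Take $\alpha=\log_2(2L/\theta)\ge2$. Since $\sum_l(e_l^\mu)^{\alpha'}\le\mathbf 1_{S_\mu}$, Hölder's inequality and (1) give
$$\sum_l\int_{\hat S_\mu}\mathcal Ne_l^\mu\le(L|\hat S_\mu|)^{1/\alpha}\,N_\alpha\,|S_\mu|^{1/\alpha'}\lesssim\alpha|S_\mu| .$$
Integrating over $\mu$ proves the second claim. ■

*Proof of Theorem III.1:* Write $E=E(u)$, $E^*=E(u^*)$, $H^*=H(u^*)$ and $\Gamma=\int\Lambda$. By (4), the total bill is $B:=\sum_jB_j=E+s\Gamma$.

Multiply (6) by $u_j^*(t)$, integrate over $t$, and sum over $j$. The left side becomes $B$, and the first term on the right becomes $5H^*$. In the remaining terms we use $\mathcal M\le\mathcal N$ and sublinearity to separate $\pi$ from $\nu$.

By Hölder's and Young's inequalities, the terms in $\pi$ contribute at most
$$\int\sum_lz_l^*\Big(2b\,\pi_l+\frac{10}b\mathcal N\pi_l\Big)\le Q\,E^{1/\gamma'}(E^*)^{1/\gamma}\le\frac E{\gamma'}+\frac{Q^\gamma E^*}\gamma,\qquad Q=2b+\frac{10N_\gamma}b .$$

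Since $u^*$ is feasible, $\sum_ju_j^*\bar a_{lj}\le1$ for each $l$, and so $\sum_ju_j^*|\bar a_j|\le L$. By Lemma III.2, the terms in $\nu$ and the last term of (6) contribute $\lesssim(b+b^{-1}\log(2L))\Gamma$. The implied constant does not depend on $s$. We fix $A_0$ so that this contribution is at most $s\Gamma/2$. Then
$$\frac E\gamma+\frac{s\Gamma}2\le5H^*+\frac{Q^\gamma E^*}\gamma,\qquad\text{and hence}\qquad B\le10\gamma H^*+2Q^\gamma E^*.$$

The real speeds are at most twice the virtual ones. So the augmentation is $2s$, and $E(\hat u)\le2^\gamma B$. Flow $j$ is really completed at the age $\hat D_j$ at which $\varphi_j$ first reaches $1/2$. The second half of its virtual volume is bought at bids of at least $c_j\hat D_je^{-b}$, whence $B_j\ge w_j\hat D_je^{-b}/2$. Thus $F(\hat u)\le2e^bB$, and the theorem follows. ■

## IV. LOWER BOUNDS

We build a random instance with $n^2$ nested time scales. An offline schedule serves it promptly with all speeds at most $4$. An online policy must either delay flows for a long time, or add an average speed of order $1/n$ per scale to a moving set of links.

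#### A. The instance

*1) Phases and flows:* Let $n\ge1$ and $K=n^2$, and let $R$ be a positive multiple of $4n$. The levels $1,\dots,K$ are grouped into $n$ *rows* of $n$ consecutive levels.

The interval $[0,1)$ is the slot of level $0$. For $1\le i\le K$, each slot of level $i-1$ is cut into $R$ equal *phases* of level $i$, and is called their *parent slot*. Each phase is cut into a first and a second *slot* of level $i$, of length $h_i=(2R)^{-i}$. Let $V$ be the set of all phases, so that $|V|\le(2R)^K$.

The phases of each parent slot are grouped into *blocks* of $2n$ consecutive phases. In each block, one phase is chosen uniformly and declared *bad*, independently across blocks. The other phases are *good*.

At the start of each phase $v$ of level $i$, we release one flow of size $h_i$ and weight $w$. We also call this flow $v$.

*2) Links:* Let $\Omega$ be a list of $m$ vectors in $\{\pm1\}^V$ with the following property. For each $d\le K+1$, every sign pattern on $d$ coordinates is matched by at least $2^{-d-1}m$ and at most $2^{-d+1}m$ members of $\Omega$.

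Such a list exists with
$$m\lesssim2^KK^2\log(2R).\tag{11}$$
Indeed, for a uniformly random list, Chernoff's bound shows that a given pattern fails with probability at most $2\exp(-m2^{-K-4})$. There are at most $(2|V|+1)^{K+1}$ patterns.

The links are the $L_0=nm$ pairs $(k,\omega)$ with $k\in\{1,\dots,n\}$ and $\omega\in\Omega$.

*3) Routes:* For a time $t$ in a phase $v$, define a sign $\varepsilon_v(t,k)$ as follows.

- In the first slot of $v$, it is $+1$ if the level of $v$ lies in row $k$, and $-1$ otherwise.
- In the second slot of $v$, it is $+1$ if $v$ is bad, and $-1$ if $v$ is good.

The route of $v$ consists of the links $(k,\omega)$ such that $\omega_v=+1$ and $\omega_{v'}=\varepsilon_{v'}(t,k)$ for every phase $v'$ strictly containing $v$. Here $t$ is any time in $v$. The choice of $t$ does not matter, because $v$ lies within one slot of $v'$.

#### B. The offline schedule

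**Proposition IV.1.** *Every realization of the instance has a schedule $u^*$, supported in $[0,1]$, with $F(u^*)\le wK$ and all speeds at most $4$.*

*Proof:* Serve each good flow at rate $1$ during its second slot. Serve each bad flow at a constant rate during its first slot, but pause whenever the current time lies in a bad phase of a deeper level of the same row. Each such level causes pauses during a fraction $1/(2n)$ of the slot, and there are fewer than $n$ such levels. A rate of at most $2$ therefore suffices. By construction, at most one bad flow per row is served at any time.

Each flow is completed within its phase, so each level contributes at most $w$ to $F(u^*)$.

Fix a time $t$ and a link $(k,\omega)$. Let $v_1\supset\dots\supset v_K$ be the phases containing $t$. Let $d$ be the first level with $\omega_{v_d}\ne\varepsilon_{v_d}(t,k)$, or $d=K+1$ if there is none. The flows $v_i$ with $i>d$ do not use the link. The flow $v_d$, if it exists, contributes at most $2$.

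A flow $v_i$ with $i<d$ uses the link only if $\varepsilon_{v_i}(t,k)=+1$. If it is also being served, then it must be bad and belong to row $k$. These flows therefore contribute at most $2$ in total. ■

#### C. Online policies

Call the link $(k,\omega)$ *hot* at time $t\in[0,1)$ if $\omega_v=\varepsilon_v(t,k)$ for all $K$ phases $v$ containing $t$. At most $2^{1-K}L_0$ links are hot at any time. For the schedule $u$ of an online policy, let
$$Z(t)=\frac{2^K}{L_0}\sum_{l\text{ hot at }t}z_l(t).$$

**Proposition IV.2.** *Every randomized online policy satisfies at least one of*
$$\mathbb E\int_0^1Z(t)\,dt>\frac n{128},\qquad\mathbb EH(u)\ge\frac{wRn}{32}.$$

*Proof:* Write $Z=\sum_v\theta_vu_v$, where $\theta_v(t)$ is $2^K/L_0$ times the number of hot links on the route of $v$. While $t$ is in the parent slot of $v$, a hot link lies on this route exactly when $\omega_v=+1$. The property of $\Omega$ then gives three bounds.

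- In the first slot of $v$, we have $\theta_v\ge1/(2n)$.
- In the second slot of $v$, we have $\theta_v\ge1/2$ if $v$ is bad.
- From the end of $v$ to the end of its parent slot, we have $\theta_v\ge1/4$. This is because $v$ is then not among the $K$ coordinates that define the hot links.

Let $v$ be a phase of level $i$ in the first half of its parent slot. Let $x_v$ be the fraction of the flow served in its first slot, and $y_v$ the fraction still unserved at the end of the parent slot. That end comes at least $Rh_i$ after the release. So the flow contributes $H_v\ge wy_vRh_i$ to $H(u)$, and
$$\int_0^1\theta_vu_v\,dt+\frac{H_v}{4wR}\ge h_i\Big(\frac{x_v}{2n}+\mathbf 1_{\{v\text{ bad}\}}\frac{1-x_v}4\Big).\tag{12}$$

The status of a phase affects only the routes of flows released during its second slot. Condition on the random choices of the policy, on the draws in all other blocks, and on the event $\mathcal A_v$ that no earlier phase in the block of $v$ is bad. Then $x_v$ is determined, while $v$ is bad with probability at least $1/(2n)$. The expectation of the right side of (12) is therefore at least $h_i\,\mathbb P(\mathcal A_v)/(8n)$.

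The average of $\mathbb P(\mathcal A_v)$ over a block is at least $1/2$. Level $i$ has $1/(4h_i)$ phases in first halves of parent slots, and these form whole blocks. Each level thus contributes at least $1/(64n)$. Summing over the $n^2$ levels gives
$$\mathbb E\int_0^1Z\,dt+\frac{\mathbb EH(u)}{4wR}\ge\frac n{64},$$
which implies the claim. ■

In the two proofs below, we bound the expected online cost from below, and the offline cost from above for every realization. Some fixed realization then attains the resulting ratio.

*Proof of Theorem II.1, part 2:* Take $n=\lfloor\sqrt\gamma\rfloor$ and $w=\kappa L_0/K$. By Proposition IV.1,
$$J(u^*)\le\kappa L_0(1+4^\gamma)\le\kappa L_08^\gamma.$$
Since $K\le\gamma$, Hölder's inequality gives $Z\le4(L_0^{-1}\sum_lz_l^\gamma)^{1/\gamma}$.

In the first case of Proposition IV.2, Jensen's inequality yields $\mathbb EE(u)\ge\kappa L_0(n/512)^\gamma$. In the second case $\mathbb EH(u)\ge\kappa L_0R/(32n)$, which is larger still if $R$ is chosen large enough. The ratio is thus at least $(n/4096)^\gamma\ge(\sqrt\gamma/8192)^\gamma$. ■

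*Proof of Theorem II.2, part 2:* Take $n=\lfloor\frac12\sqrt{\log L}\rfloor$ and $R=64n\lceil e^{\sqrt L}\rceil$. By (11), $L_0\lesssim L^{3/4}\log^3L$. For large $L$ we can therefore add unused links to reach exactly $L$. Give every link capacity $4$, so that $u^*$ is feasible. Choose $w$ large enough that $J(u^*)\le2wn^2$.

If $A\ge4096$, the augmentation $s$ is at most $n/1024$. Then $Z\le8s\le n/128$ at all times, and the second case of Proposition IV.2 must hold. The ratio is at least $R/(64n)\ge e^{\sqrt L}$. ■

## V. UNKNOWN SIZES

In this section $\kappa>0$ and all capacities are infinite. *Proportional fairness* with parameter $\beta>0$ gives the unfinished flows the rates that maximize
$$\beta\sum_jw_j\log u_j-\frac\kappa\gamma\sum_lz_l^\gamma .$$
It uses neither the sizes nor the history.

Let $M_\gamma$ be the norm of $\mathcal M$ on $L^{\gamma'}(\mathbb R)$. By [10], $M_\gamma$ is the positive root of
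$$(\gamma'-1)x^{\gamma'}-\gamma'x^{\gamma'-1}-1=0.$$
In particular $M_2=1+\sqrt2$, $M_3=4$, and $M_\gamma\le2\gamma$. Let $J_T$ denote the flow-level cost accrued during $[0,T]$.

**Theorem V.1.** *Let $\gamma>1$ and $\beta=M_\gamma^\gamma/\gamma$. The proportionally fair schedule $u$ satisfies*
$$J_T(u)\le(M_\gamma^\gamma+\gamma)\,J_T(u^*)$$
*for every network with infinite capacities, every instance, every schedule $u^*$ and every $T$. The ratio is $5+2\sqrt2$ for $\gamma=2$ and $67$ for $\gamma=3$.*

*Proof:* All costs and sojourn times in this proof are truncated at $T$. Let $\pi_l=\kappa z_l^{\gamma-1}\mathbf 1_{[0,T]}$. The optimality condition for an unfinished flow is $u_j\,a_j\cdot\pi=\beta w_j$. Summing over flows and integrating gives $E=\beta F$.

Consider a flow released before $T$, and let $I=[r_j,r_j+D_j]$. Since $\int_Iu_j\le p_j$, the Cauchy–Schwarz inequality gives
$$\int_Ia_j\cdot\pi=\beta w_j\int_I\frac1{u_j}\ge\frac{\beta w_jD_j^2}{p_j}.$$
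Hence $\sum_la_{lj}\mathcal M\pi_l(t)\ge\beta w_jD_j/p_j$ for every $t\in I$. Either $D_j^*\ge D_j$, or $u^*$ serves the whole flow within $I$. In both cases,
$$\beta w_jD_j\le\beta w_jD_j^*+\int_0^Tu_j^*\sum_la_{lj}\mathcal M\pi_l\,dt .$$

Summing over $j$ and applying Hölder's inequality gives $E\le\beta F^*+M_\gamma E^{1/\gamma'}(E^*)^{1/\gamma}$. By Young's inequality,
$$E\le\gamma\beta F^*+M_\gamma^\gamma E^*=M_\gamma^\gamma J_T(u^*).$$
The theorem follows, because $J_T(u)=(1+1/\beta)E$. ■

**Corollary 1.** *Consider the Markovian model of [7] with infinite capacities. Proportional fairness is a stationary policy that uses neither the arrival rates nor the mean sizes. From every initial state, its expected cost is within the factor $M_\gamma^\gamma+\gamma$ of the optimum, both over any fixed horizon and in long-run average.*

*Proof:* Release the initial flows at time $0$, and run both policies on the same arrivals and sizes. Apply Theorem V.1 to each sample path and take expectations. For the average cost, divide by $T$ and take upper limits. ■

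**Remark 1.** *The corollary compares policies over a common horizon. In [7], each policy stops paying when its own network first empties. Our bound covers that criterion when there are no arrivals after time $0$. We make no claim about it otherwise.*

## VI. CONCLUSION

With unlimited speeds, the cost of not knowing the future in a speed-scaled bandwidth-sharing network is bounded independently of the topology. For $\gamma\ge2$ and known sizes, its worst-case value is $(\Theta(\sqrt\gamma))^\gamma$. With finite capacities, the same policy and the same hard instance place the threshold for augmentation at $\Theta(\sqrt{\log L})$.

Two questions remain open. When sizes are unknown, our bounds on the ratio are $(\Omega(\sqrt\gamma))^\gamma$ and $(2\gamma)^\gamma+\gamma$, and we do not know which is closer to the truth. With finite capacities, we do not know whether augmentation $O(\sqrt{\log L})$ already allows a constant ratio.
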